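\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Smoothness and Approximation Order of the Manifold Moving Least-Squares Projection:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Manifold Moving Least-Squares (MMLS) projection of Sober and Levin approximates a $d$-dimensional submanifold of $\RR^n$ from scattered samples. Their main result has two parts. Nearby points are projected onto a set that is almost everywhere a $C^\infty$ manifold, and for clean samples this set is $\OO(h^{m+1})$ away from the sampled manifold. Here $h$ is the fill distance and $m$ is the polynomial degree. We give short, self-contained proofs of both parts. The error bound is proved for the original minimization problem. The smoothness statement needs a correction, as we show that it fails for this problem on a uniformly sampled circle. We prove all its conclusions, with noise, when the weights are held fixed in the minimization, as they are in the algorithm of Sober and Levin. This proof is topological and uses no estimate of tangent spaces.
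\end{abstract}

\noindent\textbf{keywords:} Manifold approximation, Moving Least-Squares, Weighted PCA, Invariance of domain

\section{Introduction}

High dimensional data are often modeled as noisy samples of a low dimensional manifold $\MM\subset\RR^n$. To compute with such a model, one needs a smooth substitute for $\MM$ and a way of moving points onto it. Moving least-squares, first developed for functions (see \cite{Levin98,Wendland}), was adapted to this task for hypersurfaces by Levin \cite{Levin04} and in any codimension by Sober and Levin \cite{SL}. Their map $P_m$ fits a plane to the samples near a given point (Step 1), and then fits a polynomial of degree $m$ over that plane (Step 2).

The main result of \cite{SL} consists of the two theorems entitled ``MMLS is a smooth manifold'' and ``MMLS approximation order''. They are reached through convergence to the tangent space, an analysis of subspace iteration, and two injectivity arguments. Later work builds on them \cite{SAL,SRD,SAS}, and \cite{SAL,SRD} rework the error estimate for functions and derivatives. We know of no other proof of the smoothness theorem.

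Our argument for smoothness looks at the origins $q$ of the fitted planes. They solve $n-d$ equations, and so form a $d$-dimensional manifold. By uniqueness, the normal discs of the planes at different origins are disjoint. Elementary topology shows that these discs fill a neighborhood of $\MM$ and that each of them meets $\MM$. Step 2 selects one point in each disc, so it is injective on origins. For the error bound, we observe that a point of $\MM$ lies exactly above its own origin, and we compare the fitted polynomial with a Taylor polynomial.

One qualification is necessary. Step 1 is described in \cite{SL} both as a joint minimization over the plane and the center of the weights, and as an iteration that holds the weights fixed while fitting the plane. These give different maps, which we call the \emph{joint} and the \emph{frozen} versions.
\begin{itemize}
\item The approximation order is proved for both versions (Theorem \ref{thm:order}).
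\item The smoothness theorem is proved for the frozen version, with noise of size $\OO(h)$, under the counterparts of the original hypotheses (Theorem \ref{thm:smooth} and Remark \ref{rem:hyp}).
\item We do \emph{not} prove the smoothness theorem for the joint version. There, $P_m$ need not map nearby points into $P_m(\MM)$, and $P_m(\MM)$ need not be $C^\infty$ (Section \ref{sec:example}). For clean samples we show that it is still a submanifold, as smooth as $\MM$ (Corollary \ref{cor:clean}).
\end{itemize}

Several ingredients are borrowed. Amenta and Kil \cite{AK} observed, for surfaces, that a minimization of the joint kind need not give a projection. Defining a manifold as the set of points lying on their own fitted plane goes back to Adamson and Alexa \cite{AA03,AA04}. Related zero sets in higher codimension are analyzed by quantitative estimates in \cite{CC,FMN}. The comparison of the cost with that of a tangent plane comes from \cite{SL,SAL}, the pointwise form of the error bound appears in \cite{SRD}, and inequality \eqref{eq:norming} is the standard norming set argument \cite[Chapter 3]{Wendland}.

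Section \ref{sec:prelim} lists the classical facts that we use, and Section \ref{sec:mmls} defines the projection. Section \ref{sec:theory} contains the complete proofs of both theorems. It uses no result of \cite{SL} and nothing that comes after it. Section \ref{sec:example} gives the counterexample. The Appendix shows that the hypotheses of our smoothness theorem hold automatically for clean samples.

\section{Preliminaries}\label{sec:prelim}

We write $\Pi_L$ for the orthogonal projection onto a linear subspace $L$, and $\Pi_L^\perp=I-\Pi_L$. For subspaces of equal dimension,
\[
\angle(L,T):=\norm{\Pi_L-\Pi_T}=\max\{\norm{\Pi_L^\perp v} : v\in T,\ \norm v=1\}.
\]
A \emph{plane} is a $d$-dimensional affine subspace of $\RR^n$, where $1\le d<n$.

\subsection{Facts about manifolds}

Let $\MM\subset\RR^n$ be a compact $d$-dimensional $C^2$ submanifold without boundary, with linear tangent spaces $T_p$ and reach $\tau>0$.

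\begin{itemize}
\item[(F1)] The nearest point map $P_\MM$ is defined and Lipschitz on $\{\dist(\cdot,\MM)\le s\}$ for every $s<\tau$. It satisfies $P_\MM(p+v)=p$ if $v\perp T_p$ and $\norm v<\tau$. For $p,p'\in\MM$,
\[
\|\Pi_{T_p}^\perp(p'-p)\|\le\norm{p'-p}^2/(2\tau).
\]
See \cite[Theorems 4.8 and 4.18]{Federer}.

\item[(F2)] If $\MM\in C^s$, $s\ge2$, there is $\eta_0>0$ with the following property. Whenever $\angle(L,T_p)\le1/4$, the map $p'\mapsto\Pi_L(p'-p)$ has a local inverse $f:L\cap B_{\eta_0}(0)\to\MM$ whose image contains $\MM\cap B_{\eta_0}(p)$. It is $2$-Lipschitz, and its derivatives up to order $s$ are bounded independently of $p$ and $L$. This is the inverse function theorem, made uniform by compactness.

\item[(F3)] A connected $d$-manifold $X$ without boundary has $H_d(X;\mathbb Z_2)\neq0$ if and only if it is compact. A continuous injection of an $n$-manifold without boundary into $\RR^n$ has open image (invariance of domain). See \cite[3.26, 3.29 and 2B.3]{Hatcher}.

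\item[(F4)] A smooth map from a $d$-manifold into $\RR^n$ sends the set where its rank is less than $d$ to a set of zero $d$-dimensional Hausdorff measure. This follows from the area formula \cite[3.2.3]{GMT}.
\end{itemize}

\subsection{Weighted PCA}\label{sec:pca}

Given points $r_i$ and a weight function $\theta\ge0$, put $\theta_i(q)=\theta(\norm{r_i-q})$. For a point $q$ and a plane $H$, let
\[
J(q,H)=\sum_i\dist(r_i,H)^2\,\theta_i(q).
\]
When the weights do not all vanish, let $b(q)$ and $C(q)$ be the weighted mean and covariance of the $r_i$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $C(q)$. The planes minimizing $J(q,\cdot)$ pass through $b(q)$ and are parallel to $d$ leading eigenvectors. Thus the minimizer is unique exactly when $\lambda_d>\lambda_{d+1}$. We then denote it by $H_q=b(q)+L_q$, and write $\Pi_q=\Pi_{L_q}$.

If the weights are smooth in $q$, then so is $\Pi_q$. Indeed, it equals $\frac1{2\pi i}\oint(z-C(q))^{-1}dz$ over a locally fixed contour enclosing only $\lambda_1,\dots,\lambda_d$.

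\section{The MMLS projection}\label{sec:mmls}

\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item The finite set $\{\tilde r_i\}\subset\MM$ has fill distance $h=\max_{p\in\MM}\min_i\norm{p-\tilde r_i}$. A closed ball of radius $sh$, $s\ge1$, contains at most $\rho s^d$ of its points.
\item The samples $R=\{r_i\}$ satisfy $\norm{r_i-\tilde r_i}\le\sigma=c_1h$, with $c_1\ge0$. They are \emph{clean} if $r_i=\tilde r_i$ for all $i$.
\item The weight $\theta:[0,\infty)\to[0,1]$ vanishes on $(kh,\infty)$.
\end{enumerate}
The separation condition of \cite{SL} is not needed. Fix a degree $m\ge1$ and a radius $0<\mu\le\tau/2$. In \cite{SL}, $\mu=\tau/2$.

\medskip\noindent\textbf{Step 1 - The local coordinates.}
A pair $(q,H)$ with $q\in H$ is \emph{admissible} for $r\in\RR^n$ if
\begin{equation}\label{eq:adm}
r-q\perp H,\qquad\norm{r-q}<\mu,\qquad\dist(q,R)<h+\sigma.
\end{equation}
An admissible pair is
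\begin{itemize}
\item a \emph{joint solution} if it minimizes $J$ among all admissible pairs;
\item a \emph{frozen solution} if $H$ minimizes $J(q,\cdot)$ among all planes.
\end{itemize}

\noindent\textbf{Step 2 - The polynomial fit.}
Given a solution $(q,H)$, write $H=q+L$ and $x_i=\Pi_L(r_i-q)$. Let $g^*:L\to\RR^n$ minimize $\sum_i\theta_i(q)\norm{g(x_i)-r_i}^2$ among polynomial maps $g$ of degree at most $m$. Set
\[
P_m(r)=g^*(0),\qquad\tilde\MM=P_m(\MM).
\]
We write $\norm g_\theta^2=\sum_i\theta_i(q)\norm{g(x_i)}^2$. Least-squares fitting is an orthogonal projection, so the fit never has a larger weighted norm than the data.

\begin{remark}
Algorithm 1 of \cite{SL} repeats two operations. It fits a linear polynomial over the current plane, with weights centered at the current $q$, and it projects $r$ onto the resulting plane. A frozen solution is a fixed point of this iteration, because the residuals of a PCA plane have zero mean and are uncorrelated with the $x_i$. Conversely, the plane of a fixed point passes through $b(q)$ and is parallel to $d$ eigenvectors of $C(q)$. The frozen solutions are the admissible fixed points at which these are leading eigenvectors.
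\end{remark}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Smoothness of the approximating manifold}\label{sec:smooth}

In this subsection Step 1 is frozen. Let $\Omega$ be the set of $q$ with $\dist(q,R)<h+\sigma$ for which $H_q$ is defined. For $q\in\Omega$, put
\begin{equation}\label{eq:E}
G(q)=\Pi_q^\perp(q-b(q)),\qquad E(r,q)=G(q)+\Pi_q(q-r).
\end{equation}
The two terms of $E$ are orthogonal. The first vanishes when $q\in H_q$, and the second when $r-q\perp H_q$. Hence $(q,H_q)$ is a solution for $r$ if and only if $E(r,q)=0$ and $\norm{r-q}<\mu$. We call a solution \emph{nondegenerate} if $q\in\Omega$ and $\partial_qE(r,q)$ is invertible.

\subsubsection*{Smoothness Conditions}
\begin{enumerate}
\item The function $x\mapsto\theta(\norm x)$ is $C^\infty$. In particular, $\Omega$ is open.
\item There are $0<\epsilon<\tau$ and $\mu'<\mu$ such that every $r\in U=\{\dist(\cdot,\MM)<\epsilon\}$ has exactly one solution, and its origin $q(r)$ satisfies $\norm{r-q(r)}\le\mu'$.
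\item The solution is nondegenerate at every $p\in\MM$.
\item Step 2 is well conditioned at every $p\in\MM$. That is, its matrix is invertible, and $\norm{g(0)}^2\sum_i\theta_i(q)\le\Lambda^2\norm g_\theta^2$ for all $g$ of degree at most $m$.
\item The fill distance is small: $(\Lambda k+1+2c_1)h<\min\{\epsilon,\mu\}$.
\end{enumerate}

\begin{remark}\label{rem:hyp}
Condition 2 corresponds to the Uniqueness Domain assumption of \cite{SL}. Condition 3 corresponds to their spectral gap and Hessian assumptions: in both versions, the equation determining $q$ must have an invertible Jacobian at points of $\MM$. In Condition 4, one may take $\Lambda^2$ to be any bound on the condition number of the least-squares matrix in the variable $x/h$. We understand ``well conditioned'' to mean that $\Lambda$ stays bounded as $h\to0$. Such uniformity is also used in \cite{SL}, where the lemma on the constant term treats the other coefficients as bounded.
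\end{remark}

\begin{Lemma}[The manifold of origins]\label{lem:origins}
Under the Smoothness Conditions, $Q^*=q(\MM)$ is a compact $d$-dimensional $C^\infty$ submanifold of $\RR^n$, and $q(U)=Q^*$.
\end{Lemma}

\begin{proof}
We argue in three steps.

\emph{1. The origins lie on a manifold.} Let $Q$ be the set of zeros of $G$ at which $DG$ has rank $n-d$. Differentiating $G(q)=\Pi_q^\perp G(q)$ at a zero $q_0$ shows that $DG(q_0)$ takes values in $L_{q_0}^\perp$. For $q$ near $q_0$, the map $\Pi_{q_0}^\perp$ is injective on $L_q^\perp$, so $G$ and $\Pi_{q_0}^\perp G$ have the same zeros there. If $q_0\in Q$, the latter map is a submersion into $L_{q_0}^\perp$ near $q_0$. Thus $Q$ is a $d$-dimensional $C^\infty$ submanifold.

Let $p\in\MM$. Both terms of $E(p,\cdot)$ vanish at $q(p)$. By the same differentiation, their derivatives there take values in $L_{q(p)}^\perp$ and $L_{q(p)}$, respectively. The sum is invertible, so $DG$ has rank $n-d$ and $q(p)\in Q$. By the implicit function theorem and uniqueness, $q(\cdot)$ is smooth near every point of $U$ whose solution is nondegenerate. In particular, it is continuous on $\MM$.

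\emph{2. They fill whole components of $Q$.} Let $\MM_0$ be a component of $\MM$, and let $Q_0$ be the component of $Q$ containing $q(\MM_0)$. Points of $Q$ are within $h+2\sigma<\tau$ of $\MM$, so $P_\MM$ is continuous on $Q$. Since $\norm{q(p)-p}<\tau$, the formula
\[
P_\MM\big(p+s(q(p)-p)\big),\qquad0\le s\le1,
\]
defines a homotopy from the inclusion $\MM_0\to\MM$ to $P_\MM\circ q$. Hence $P_\MM\circ q$ is nonzero on $H_d(\MM_0;\mathbb Z_2)$. If $q(\MM_0)$ missed a point $q_1\in Q_0$, this map would factor through $Q_0\setminus\{q_1\}$. That manifold has no compact component, contradicting (F3). So $q(\MM_0)=Q_0$, and the compact set $Q^*$ is a union of components of $Q$.

\emph{3. Their normal discs fill $U$.} The set
\[
V=\{(q_0,v) : q_0\in Q^*,\ v\perp L_{q_0},\ \norm v<\mu,\ q_0+v\in U\}
\]
is open in a vector bundle of rank $n-d$ over $Q^*$, so it is an $n$-manifold. For $(q_0,v)\in V$ we have $E(q_0+v,q_0)=0$. Condition 2 then gives
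\begin{equation}\label{eq:fiber}
q(q_0+v)=q_0\qquad\text{and}\qquad\norm v\le\mu'.
\end{equation}
By the first relation, the map $(q_0,v)\mapsto q_0+v$ is injective on $V$, so its image is open by (F3). By the second relation and the compactness of $Q^*$, its image is closed in $U$. The image contains $\MM$, which meets every component of $U$. It is therefore all of $U$, and \eqref{eq:fiber} yields $q(U)=Q^*$.
\end{proof}

\begin{Theorem}[Smoothness]\label{thm:smooth}
Let the Sampling Assumptions and the Smoothness Conditions hold, with Step 1 frozen. Then $P_m(U)=\tilde\MM\subset U$ and $P_m\circ P_m=P_m$. The set $\tilde\MM$ is a compact topological $d$-manifold. Outside a closed subset of zero $d$-dimensional measure, it is a $C^\infty$ submanifold of $\RR^n$. This subset is empty if the solutions at the points of $\tilde\MM$ are also nondegenerate.
\end{Theorem}

\begin{proof}
For $q_0\in Q^*$, let $\gamma(q_0)$ be the value $g^*(0)$ that Step 2 produces from $(q_0,H_{q_0})$. Then $P_m=\gamma\circ q$, and Lemma \ref{lem:origins} gives $P_m(U)=\gamma(Q^*)=\tilde\MM$. Locally, we can choose an orthonormal basis of $L_{q_0}$ smoothly in $q_0$. Cramer's rule then shows that $\gamma$ is $C^\infty$.

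The polynomial $g^*-q_0$ is the least-squares fit of the data $r_i-q_0$. The $L_{q_0}$-components of these data are the $x_i$, which the polynomial $x\mapsto x$ fits exactly. Hence $\gamma(q_0)-q_0\perp L_{q_0}$. The data of nonzero weight have length at most $kh$, so Condition 4 gives $\norm{\gamma(q_0)-q_0}\le\Lambda kh$. By Condition 5, $(q_0,\gamma(q_0)-q_0)\in V$, and \eqref{eq:fiber} becomes
\begin{equation}\label{eq:left}
q(\gamma(q_0))=q_0 .
\end{equation}
It follows that $P_m\circ P_m=P_m$ and that $\gamma$ is injective. Since $Q^*$ is compact, $\gamma$ is a homeomorphism onto $\tilde\MM$. It is therefore a $C^\infty$ embedding off the compact set where its rank is less than $d$, and the image of that set is null by (F4). Finally, if the solution at $\gamma(q_0)$ is nondegenerate, then \eqref{eq:left} can be differentiated, and $\gamma$ has rank $d$ at $q_0$.
\end{proof}

\subsection{Approximation order}\label{sec:order}

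Now the samples are clean, and Step 1 may be either joint or frozen. We assume none of the Smoothness Conditions. We only require that
\begin{equation}\label{eq:lower}
\theta\ge c>0\ \text{ on }[0,k_0h],\qquad\text{where }3+c_1<k_0\le k .
\end{equation}
In \cite{SL} this lower bound is imposed up to the end of the support, which would exclude continuous weights. As in \cite{SRD}, we allow a shorter interval. Throughout, $h$ is sufficiently small, and the constants in $\OO(\cdot)$ depend only on $\MM,m,\mu,\rho,c_1,c,k_0,k$.

\begin{Lemma}[Closeness to the tangent]\label{lem:tangent}
There is a constant $C_0$ such that the following hold.
\begin{enumerate}
\item If $\dist(r,\MM)<\mu$, every solution for $r$ satisfies $J(q,H)\le C_0h^4$.
\item If $\norm{q-r_j}<h+\sigma$, and $H$ is any plane with $J(q,H)\le C_0h^4$, then $\dist(r_j,H)=\OO(h^2)$ and $\angle(L,T_{r_j})=\OO(h)$. Here $L$ is the linear subspace parallel to $H$.
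\end{enumerate}
\end{Lemma}

\begin{proof}
1. At most $\rho k^d$ weights are nonzero. By (F1), we can choose $C_0$ so that
\begin{equation}\label{eq:competitor}
J(q,p+T_p)\le\tfrac12C_0h^4\qquad\text{if }p\in\MM,\ \norm{q-p}\le h+\sigma.
\end{equation}
For a frozen solution, compare $H$ with the tangent plane at the sample nearest to $q$. For a joint solution, compare with the pair $(p,p+T_p)$, where $p=P_\MM(r)$.

This pair is admissible unless $\sigma=0$ and the sample $r_i$ nearest to $p$ is at distance exactly $h$. In that case, move the origin slightly into $B_h(r_i)$ and tilt the plane to restore orthogonality. If $r=p$, move in the direction $\nu+s(r_i-p)$, where $s>0$ is small and $\nu$ is a unit normal with $\langle\nu,r_i-p\rangle\ge0$. The displacement and the tilt can be made arbitrarily small, so the cost stays below $C_0h^4$.

2. By \eqref{eq:lower}, all samples within $k_0h$ of $q$, including $r_j$, are $\OO(h^2)$ away from $H$. Put $T=T_{r_j}$ and $s=\angle(L,T)$, and take a unit vector $v\in T$ with $\norm{\Pi_L^\perp v}=s$. Fix $1<\ell<k_0-2-c_1$. By (F2), there is $p'\in\MM$ near $r_j$ with $\Pi_T(p'-r_j)=\ell hv$. A sample $r_i$ within $h$ of $p'$ satisfies, by (F1),
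\[
r_i-r_j=\ell hv+w+\OO(h^2),\qquad w\in T,\quad\norm w\le h.
\]
In particular, $\norm{r_i-q}\le k_0h$. Applying $\Pi_L^\perp$ gives $\ell hs\le hs+\OO(h^2)$, and so $s=\OO(h)$.
\end{proof}

\begin{Theorem}[Approximation order]\label{thm:order}
Let $\MM\in C^{m+1}$ and let the samples be clean. There is $k_0$, depending only on $d,m,c_1$, such that the following holds for all $k\ge k_0$, all weights satisfying \eqref{eq:lower}, and all small $h$. For every joint or frozen solution at a point $r$ with $\dist(r,\MM)<\mu$, Step 2 is uniformly well conditioned, and
\[
\dist(P_m(r),\MM)=\OO(h^{m+1}).
\]
If $r\in\MM$, then $\norm{P_m(r)-r}=\OO(h^{m+1})$. Consequently, whenever $\tilde\MM$ is defined, its Hausdorff distance from $\MM$ is $\OO(h^{m+1})$.
\end{Theorem}

\begin{proof}
By finite dimensionality, there is $\kappa=\kappa(d,m)\ge1$ such that
\[
\sup_{\norm x\le2}\norm{Dg(x)}\le\kappa\sup_{\norm x\le1}\norm{g(x)}
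\]
for real polynomials of degree at most $m$ on $\RR^d$. Taking inner products with unit vectors extends this to vector valued $g$. Set $k_0=4\kappa+4+3c_1$.

Let $\norm{q-r_j}<h+\sigma$. By Lemma \ref{lem:tangent}, (F2) applies to $L$ at $r_j$. After a translation of its domain, it gives a parametrization $f$ of $\MM$ with $\Pi_L(f(x)-q)=x$, and with $f(x_i)=r_i$ for all samples of nonzero weight. Since $f$ is $2$-Lipschitz and $f(x_j)=r_j$,
\[
\norm{f(x)-q}\le2\norm x+3(1+c_1)h.
\]
If $\norm x\le2\kappa h$, a sample $r_i$ within $h$ of $f(x)$ therefore has $\theta_i(q)\ge c$ and $\norm{x_i-x}\le h$.

Let $g$ be a polynomial of degree at most $m$, and put $S=\sup_{\norm x\le2\kappa h}\norm{g(x)}$. Then $\norm{Dg}\le S/(2h)$ on the ball of radius $4\kappa h$. For $x$ and $x_i$ as above, this gives $\norm{g(x)}\le\norm{g(x_i)}+S/2$. Hence
\begin{equation}\label{eq:norming}
\norm{g(0)}\le S\le2c^{-1/2}\norm g_\theta .
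\end{equation}
So Step 2 is well conditioned, with $\Lambda^2=4\rho k^d/c$.

Let $f_m$ be the Taylor polynomial of $f$ at $0$ of degree $m$. Then $g^*-f_m$ is the least-squares fit of at most $\rho k^d$ values $f(x_i)-f_m(x_i)=\OO(h^{m+1})$. Applying \eqref{eq:norming} to it yields
\[
\norm{P_m(r)-p}=\OO(h^{m+1}),\qquad\text{where }p=f(0)\in\MM .
\]
It remains to show that $p=r$ when $r\in\MM$. We have $r-p\perp L$. Since $\norm{p-r_j}=\OO(h)$, we also have $\angle(L,T_p)\le1/4$ and $\norm{r-p}\le\tau$. By (F1),
\[
\norm{r-p}\le\|\Pi_{T_p}(r-p)\|+\|\Pi_{T_p}^\perp(r-p)\|\le\tfrac14\norm{r-p}+\tfrac12\norm{r-p},
\]
and so $r=p$.
\end{proof}

\section{An example on the circle}\label{sec:example}

We now show why Theorem \ref{thm:smooth} is stated for the frozen version. Lemma 4.7 of \cite{SL} asserts that the joint solution is constant on normal discs, as in \eqref{eq:fiber}. Its proof enters the orthogonality constraint into the Lagrangian as a square, whose gradient vanishes on the constraint set. This loses a term that depends on $r$, visible in \eqref{eq:stationary} below.

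Let $\MM$ be the unit circle, sampled at the vertices of a regular $N$-gon. Take $m=2$, $\mu=1/2$ and $c_1=1/10$. Let $\theta(t)=\phi(t/h)$, where $\phi$ is smooth, equals $1$ on $[0,2]$, has $\phi'<0$ on $(2,3.5)$, and vanishes on $[3.5,\infty)$. Then \eqref{eq:lower} holds with $k_0=3.2$, which exceeds the threshold $2\sqrt{1+c_1^2}+1+c_1$ of \cite{SL}. Adjacent samples are $2h+\OO(h^3)$ apart.

\begin{prop}\label{prop:example}
For all large $N$, the joint version has the following properties.
\begin{enumerate}
\item The solution is unique on a neighborhood of $\MM$ independent of $h$. For a small constant $\eta>0$ and $\dist(r,\MM)<\eta h/2$, it is also the only local minimum with $q\in B_{\eta h}(r)$.
\item At each $p\in\MM$, the constrained cost has a positive definite Hessian as a function of $q$, and Step 2 is uniformly well conditioned.
\item Near some $p\in\MM$, the map $P_2$ is a diffeomorphism between open subsets of $\RR^2$. Hence $P_2(U)\not\subset\tilde\MM$ for every neighborhood $U$ of $\MM$.
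\end{enumerate}
\end{prop}

\begin{proof}
Proposition \ref{prop:clean} gives a unique solution, smooth in $r$, with $q(p)=p+\OO(h^2)$ and with a positive definite Hessian on the admissible pairs. We use the notation of its proof. Put $w_i=\phi(|u_i|)$ and $M_l=\sum_iw_iu_i^l$.

1. Write $q=r+hs\nu$, where the unit normal $\nu$ of $H$ makes an angle $\beta$ with the radius through $r$. For $|s|<\eta$, the function $\beta\mapsto J/h^2$ is $\OO(\eta+h)$ away from $M_2\sin^2\beta$ in $C^2$. So at a local minimum $\beta$ is small, up to the sign of $\nu$. For small $(\beta,s)$, the Hessian of $J/h^2$ is close to that of the positive definite form $\sum_iw_i(u_i\beta-s)^2$. There is thus only one such local minimum.

2. The sample nearest to $q$ and its two neighbors have weights at least $\phi(3.2)$, and their sites are about $2h$ apart. So Step 2 is well conditioned.

Wherever $q\ne p$, the point $q$ is a smooth coordinate on the admissible pairs. It therefore suffices to show that $p\notin H$, that is, $z\neq0$. As $h\to0$, the minimizer $(A,z)$ approaches the weighted regression line of the points $(u_i,-u_i^2/2)$, uniformly in $p$. Its intercept is
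\[
\frac{M_1M_3-M_2^2}{2(M_0M_2-M_1^2)},\qquad\text{where}\quad M_1M_3-M_2^2=\sum_{i<j}w_iw_ju_iu_j(u_i-u_j)^2 .
\]
By symmetry, we may take $u_i=2i-\omega$ in the limit, with $-1\le i\le2$ and $0\le\omega\le1$. Only the pairs $(-1,0)$ and $(1,2)$ can contribute positively. The pairs $(-1,0)$ and $(-1,1)$ together give $4w_{-1}(2+\omega)(5\omega-8)<0$. The pairs $(1,2)$ and $(0,2)$ give $4w_2(4-\omega)(2-5\omega)\le0$, since $w_2=0$ for $\omega\le1/2$. So the intercept is negative, uniformly in $\omega$.

3. Let $p$ lie between consecutive samples $r_0$ and $r_1$, at distance $h/4$ from $r_0$. For $q$ near $q(p)$, only $r_{-1},r_0,r_1$ have nonzero weights. The last two weights equal $1$, while $\theta'(\norm{r_{-1}-q})<0$.

Put $e=(\cos\alpha,\sin\alpha)$ and $\nu=(-\sin\alpha,\cos\alpha)$, and write $q=\xi e+y\nu$ and $H=q+\RR e$. Then
\[
J(\alpha,\xi,y)=\delta_{-1}^2\,\theta(\norm{r_{-1}-q})+\delta_0^2+\delta_1^2,\qquad\delta_i=\langle r_i,\nu\rangle-y .
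\]
The orthogonality constraint is $\xi=\langle r,e\rangle$, so the solution satisfies
\begin{equation}\label{eq:stationary}
J_y=0,\qquad J_\alpha+\langle r,\nu\rangle J_\xi=0,\qquad J_{yy}>0 .
\end{equation}

We claim that $J_\xi\neq0$ at $r=p$. Otherwise $\delta_{-1}=0$, and \eqref{eq:stationary} reduces to
\[
\delta_0+\delta_1=0,\qquad\delta_0\langle r_0,e\rangle+\delta_1\langle r_1,e\rangle=0 .
\]
As $H$ is almost tangent, $\langle r_0-r_1,e\rangle\ne0$, and so $\delta_0=\delta_1=0$. Three points of the circle would then lie on the line $H$, which is impossible.

Move $r$ from $p$ with velocity $\nu$, and denote derivatives by dots. If $\dot\alpha=0$, the constraint gives $\dot\xi=0$. Differentiating the first equation of \eqref{eq:stationary} then gives $\dot y=0$, and differentiating the second gives $J_\xi=0$. Hence $\dot\alpha\ne0$. Since $d\alpha\wedge d\xi=d\alpha\wedge\langle e,dr\rangle$, the map $r\mapsto(\alpha,\xi)$ is a local diffeomorphism at $p$.

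Step 2 interpolates the three samples. Thus
\[
P_2(r)=\Gamma(\alpha,\xi):=\xi e+f_\alpha(\xi)\nu,
\]
where $f_\alpha$ is the quadratic with $f_\alpha(\langle r_i,e\rangle)=\langle r_i,\nu\rangle$ for $i=-1,0,1$. Up to sign, the Jacobian of $\Gamma$ is $\xi+\partial_\alpha f_\alpha+f_\alpha f_\alpha'$. The samples are not collinear, so this polynomial in $\xi$ has degree exactly three. It vanishes at the three nodes $\langle r_i,e\rangle$, because $\Gamma(\alpha,\langle r_i,e\rangle)=r_i$ for all $\alpha$. Since $\langle p,e\rangle$ is not a node, $DP_2(p)$ is invertible. So $P_2(U)$ has interior points, whereas the curve $\tilde\MM$ has zero area.
\end{proof}

\begin{remark}
The $C^\infty$ assertion fails as well. Replace a short arc around $p$ by a sufficiently $C^2$-close arc that is nowhere $C^3$. The samples, $h$ and $P_2$ do not change, and now $\tilde\MM$ contains an arc that is nowhere $C^3$.
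\end{remark}

\begin{remark}
Item 1 verifies the Uniqueness Domain assumption of \cite{SL} for global minima with radii independent of $h$, and for local minima with radii proportional to $h$. We make no claim about local minima farther from $r$. By item 3, a stricter reading of that assumption could save the original statement only by excluding this example.
\end{remark}

\appendix
\section{Appendix - Step 1 for clean samples}

Let the samples be clean and let $c_1>0$. Let $\theta(t)=\phi(t/h)$ satisfy \eqref{eq:lower}, where $x\mapsto\phi(\norm x)$ is a fixed $C^\infty$ function.

\begin{prop}\label{prop:clean}
There is $\epsilon>0$ such that, for small $h$ and $\dist(r,\MM)<\epsilon$, each version of Step 1 has exactly one solution. It is smooth in $r$, and
\[
\norm{q(r)-P_\MM(r)}=\OO\big(h^2+h\dist(r,\MM)\big).
\]
The frozen solution is nondegenerate. At the joint solution, the Hessian of $J$ on the admissible pairs is positive definite.
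\end{prop}

\begin{proof}
Put $p=P_\MM(r)$, $t=r-p$ and $T=T_p$. For $a=(A,z)$, with $A:T\to T^\perp$ linear and $z\in T^\perp$, let
\[
H(a)=\{p+x+hAx+h^2z : x\in T\}.
\]

\emph{Localization.} Let $(q,H)$ be admissible with $J(q,H)\le C_0h^4$, and let $\norm{q-r_j}<h+\sigma$. By Lemma \ref{lem:tangent}, the point $r'=r_j+\Pi_{T_{r_j}}^\perp(r-r_j)$ is $\OO(h)$ away from $r$. By (F1), $P_\MM(r')=r_j$, and so $\norm{r_j-p}=\OO(h)$. Since $\MM\in C^2$, Lemma \ref{lem:tangent} now shows that $H=H(a)$, with $a$ in the interior of a closed ball $K$ about $0$ whose radius is independent of $h$ and $r$. By \eqref{eq:competitor} and the same lemma, this also holds for any minimizer of $J(q,\cdot)$ with $\norm{q-p}<\sigma$.

The projection of $r$ onto $H(a)$ corresponds to $x=h(I+h^2A^TA)^{-1}A^T(t-h^2z)$. It therefore equals $p+hZ(a)$, where $Z=\OO(h+\norm t)$ in $C^2(K)$. For small $h$ and $\epsilon$, all the pairs $(p+hZ(a),H(a))$ with $a\in K$ are admissible.

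\emph{Rescaling.} The number of samples within $(k+c_1)h$ of $p$ is bounded. By (F1), they have the form $p+hu_i+h^2v_i$, with bounded $u_i\in T$ and $v_i\in T^\perp$. For $\norm\zeta<c_1$,
\begin{align*}
F(a,\zeta)&:=h^{-4}J(p+h\zeta,H(a))\\
&=\sum_i\big\|(I+h^2AA^T)^{-1/2}(v_i-Au_i-z)\big\|^2\phi(\norm{u_i+hv_i-\zeta}).
\end{align*}
This expression is smooth in $(a,\zeta,h)$, with uniformly bounded derivatives. At $h=0$ and $\zeta=0$ it is the quadratic
\[
F_0(a)=\sum_i\norm{v_i-Au_i-z}^2\phi(\norm{u_i}).
\]
For each unit $v\in T$, there are sites $u_i$ within distance $1$ of $2v$ and of $-2v$, and their weights are at least $c$. Choosing $v$ with $\norm{Av}=\norm A$ shows that the values of $Au+z$ at these two sites control $A$, and then $z$. So $F_0$ has a uniformly positive definite Hessian.

\emph{The joint version.} The function $F(a,Z(a))$ is $\OO(h+\epsilon)$ away from $F_0$ in $C^2(K)$, so it is uniformly convex. Its value at $0$ is at most $C_0$. By the localization, its minimizer is interior to $K$ and gives the unique joint solution. This is its only critical point in $K$, so the implicit function theorem gives smoothness in $r$.

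\emph{The frozen version.} For $\zeta$ in a small fixed closed ball about $0$, the function $F(\cdot,\zeta)$ is uniformly convex on $K$. Hence $J(p+h\zeta,\cdot)$ has a unique minimizer $H(a(\zeta))$, so that $p+h\zeta\in\Omega$, and $Da=\OO(1)$. The frozen solutions correspond to the fixed points of $\zeta\mapsto Z(a(\zeta))$. This map is $\OO(h+\epsilon)$ in $C^1$, so it is a contraction of the ball and has one fixed point. Finally, $E(r,p+h\zeta)=h\zeta-hZ(a(\zeta))$, and so $\partial_qE=I+\OO(h+\epsilon)$ is invertible.
\end{proof}

\begin{corollary}\label{cor:clean}
Suppose also that $\MM$ and $k_0$ are as in Theorem \ref{thm:order}. For small $h$, the map $P_m$ is $C^\infty$ on a neighborhood $U$ of $\MM$ independent of $h$.
\begin{enumerate}
\item In the frozen version, $\tilde\MM$ is everywhere a $C^\infty$ submanifold, and $P_m$ retracts $U$ onto it.
\item In the joint version, $P_m$ embeds $\MM$. Thus $\tilde\MM$ is a submanifold as smooth as $\MM$.
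\end{enumerate}
\end{corollary}

\begin{proof}
Proposition \ref{prop:clean} and \eqref{eq:norming} show that $P_m$ is smooth. They also verify the Smoothness Conditions, with nondegeneracy throughout $U$. So item 1 follows from Theorem \ref{thm:smooth}.

For item 2, let $r=p+hy$ with $p\in\MM$ and $y\in\RR^n$. Then $Z$ is smooth in $(a,y)$, with uniformly bounded derivatives near $y=0$. The Hessian in $a$ is uniformly invertible, and by \eqref{eq:norming} so is the matrix of Step 2 in the variable $x/h$. Hence $h^{-1}P_m$ has bounded first and second derivatives in $y$ at $0$.

Along a unit speed curve in $\MM$ of bounded curvature, $P_m-\mathrm{id}$ is therefore $\OO(h^2)$ with second derivative $\OO(1/h)$. Taylor's formula with step $h^{3/2}$ bounds its first derivative by $\OO(\sqrt h)$. So $P_m|_\MM$ tends to the inclusion in $C^1$. The claim follows, since embeddings of a compact manifold are open in the $C^1$ topology \cite[Chapter 2, Theorem 1.4]{Hirsch}.
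\end{proof}

\end{document}
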